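# Exact Query Answering under Uniform Operations: Hardness Beyond Primary Keys

Claude

*Autonomous unpublished manuscript*

## Abstract

Under the uniform-operations semantics of consistent query answering, a database is repaired by repeatedly deleting a conflicting fact, or a conflicting pair of facts, chosen uniformly at random. Calautti, Livshits, Pieris and Schneider gave a randomized approximation scheme for the probability of an answer under arbitrary keys, and exhibited one query whose exact probability is #P-hard. We show that such hardness is unavoidable beyond primary keys. If the functional dependencies on a relation are not equivalent to a single key, then *every* self-join-free conjunctive query that mentions this relation is #P-hard in data complexity. For atomic queries this gives a dichotomy: the problem is in polynomial time for a single key, and #P-hard otherwise. In particular, it is #P-hard to compute the probability that one given fact survives under one non-key dependency. That case is polynomial under classical repairs, under uniform operational repairs, and when only single facts may be deleted.

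## 1 Introduction

Consistent query answering (CQA) [1] evaluates a query over the repairs of an inconsistent database. Its quantitative version asks for the fraction of repairs that entail an answer. For classical repairs and self-join-free conjunctive queries, the exact complexity is known for primary keys [11] and for functional dependencies (FDs) [5]. The tractable side extends well beyond primary keys. Repairs can be counted in polynomial time whenever the left-hand sides of the FDs on each relation form a chain [10], and many queries are then tractable too.

Operational CQA [4] replaces these repairs by the outcomes of a random repairing process. Calautti, Livshits, Pieris and Schneider [6] studied three uniform versions of the process. Their strongest positive result concerns *uniform operations*, where each step is drawn uniformly from the available ones: for all keys and conjunctive queries, there is a fully polynomial-time randomized approximation scheme (FPRAS). Their lower bound for this semantics concerns one primary key and one query with four atoms and a self-join. The follow-up [7] treats the combined complexity of the other two semantics, for primary keys. It thus remained possible that, beyond primary keys, simple queries could be answered exactly.

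Consider, for example, a relation Emp(id, name, source) with the FD id → name. Suppose that $m\ge2$ names are reported for one employee, the $i$-th by $n_i$ sources. A given report of the first name belongs to a fraction $1/m$ of the classical repairs. It belongs to a fraction $2^{n_1-1}/(1+\sum_i(2^{n_i}-1))$ of the operational repairs. What is the probability that it survives uniform operations? The input is only a list of integers in unary, and dynamic programming over integer partitions handles $N$ facts in time $2^{O(\sqrt N)}$. Nevertheless, the problem turns out to be #P-hard.

Our results, all in data complexity, are the following.

1. If the FDs on a relation are not equivalent to a single key, then exact answering under uniform operations is #P-hard for every self-join-free conjunctive query that mentions it.
2. For atomic queries this condition is also necessary, unless FP = #P.
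3. Hardness needs very little structure. It holds on complete multipartite conflict graphs for non-key FDs, and on line graphs of trees for multiple keys.

A complete multipartite graph has no room for gadgets, so our reductions are arithmetic. We make the number of available operations a prime $p$ at selected states, and read off the leading $p$-adic term of the answer. This isolates the runs that pass through those states. Much of the work lies in proving that the leading term does not vanish.

Interpolation and Chinese remaindering in counting reductions go back to Valiant [12]. Brightwell and Winkler [3] used primes to isolate structured orderings. Section 5 recovers a rational function and extracts its pole of highest order, a method developed for counting orderings by Arenas, Schild and Subercaseaux [2]. Our passage from graphs to arbitrary schemas is in the style of the fact-wise reductions used in [10].

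## 2 Preliminaries

**Functional Dependencies.** Let $\Sigma_R$ be the FDs of a set $\Sigma$ on the relation name $R$. Write $X^+$ for the closure of $X\subseteq\mathrm{att}(R)$ under $\Sigma_R$. The set $X$ is *closed* if $X^+=X$, and a *superkey* if $X^+=\mathrm{att}(R)$. A *key* is an FD $X\to\mathrm{att}(R)$. The empty set of FDs is equivalent to the trivial key $\mathrm{att}(R)\to\mathrm{att}(R)$.

Two $R$-facts *conflict* if they jointly violate $\Sigma_R$. This happens exactly when the set of attributes on which they agree is not closed. The *conflict graph* of a database joins conflicting facts.

**Conjunctive Queries.** A conjunctive query (CQ) may contain constants and answer variables. It is *self-join-free* if no relation name occurs twice, and *atomic* if it has one atom.

**Reductions.** Hardness refers to polynomial-time Turing reductions. A rational number is *$p$-integral* if its denominator is prime to $p$. We write $a\equiv b\pmod p$ if $(a-b)/p$ is $p$-integral.

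We repeatedly meet sums of at most exponentially many terms $1/(\lambda_1\cdots\lambda_m)$. Here the $\lambda_j$ are distinct members of a known, polynomially long list of affine forms, in at most three variables, with polynomially bounded integer coefficients. Multiplying by the product of the list gives an integer polynomial of polynomial degree and coefficient length. Hence:

- *interpolation* recovers the rational function from its values on a polynomially large grid;
- *Chinese remaindering* recovers its value at a polynomially bounded integer point from its residues modulo polynomially many large enough primes.

## 3 Uniform Operations

The Markov chain generator $M^{\mathsf{uo}}_\Sigma$ of [6] repeats the following step until the database is consistent. It lists all facts that are in a conflict and all conflicting pairs, chooses one entry uniformly, and deletes it. For fixed $\Sigma$ and $Q$, we study the following problem.

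> **PROBLEM:** $\mathsf{OCQA}(\Sigma,M^{\mathsf{uo}}_\Sigma,Q)$
> **INPUT:** A database $D$ and a tuple $\bar c$.
> **OUTPUT:** The probability that $\bar c$ is an answer to $Q$ over the resulting database.

**The Process on Graphs.** Let $G=(V,E)$ be a graph. For $X\subseteq V$, let $e(X)$ be the number of edges inside $X$, and call $\rho(X)=|X|+e(X)$ the *rate* of $X$. A *deletion* in $X$ is a vertex or an edge of $G[X]$. Performing an edge deletion removes both endpoints.

Starting from $V$, perform uniformly random deletions until nothing is left. A vertex *survives* if it is isolated when it is deleted. Isolated vertices stay isolated and do not affect the others. So on a conflict graph the survivors are distributed as the repair produced by $M^{\mathsf{uo}}_\Sigma$.

Suppose that some vertices are *marked*. Let $h(X)$ be the probability that no marked vertex survives the process on $G[X]$, and put $h(G)=h(V)$. Then $h(\emptyset)=1$ and

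$$\rho(X)\,h(X)=\sum_F h(X\setminus F),\tag{1}$$

where $F$ ranges over the deletions in $X$ other than isolated marked vertices. By induction on (1), $h(X\cup Y)=h(X)h(Y)$ for disjoint sets with no edge between them. Unrolling (1) writes $h(G)$ as a sum over deletion sequences. Each sequence contributes the product of $1/\rho(X)$ over the nonempty sets $X$ that it visits, and these rates strictly decrease.

**Example 3.1.** On a path with three vertices, a given endpoint survives with probability $7/15$. No vertex survives with probability $2/15$.

## 4 Exact Uniform Operational CQA

Our main result is the following.

**Theorem 4.1.** *Let $\Sigma$ be a set of FDs, and let $Q$ be a self-join-free CQ. Suppose that $Q$ mentions a relation name $R$ such that $\Sigma_R$ is not equivalent to a single key. Then $\mathsf{OCQA}(\Sigma,M^{\mathsf{uo}}_\Sigma,Q)$ is #P-hard.*

**Corollary 4.2.** *For an atomic CQ $Q$ over $R$, the problem $\mathsf{OCQA}(\Sigma,M^{\mathsf{uo}}_\Sigma,Q)$ is in FP if $\Sigma_R$ is equivalent to a single key, and is #P-hard otherwise.*

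Every answer probability is a multiple of $1/\rho(V)!$, where $V$ is the vertex set of the conflict graph. Theorem 4.1 therefore also limits approximation. In the cases it covers, a scheme with running time polynomial in $\|D\|$ and $\log(1/\epsilon)$ would solve #P in randomized polynomial time.

Pair deletions are essential for the theorem. If only single facts are deleted, the process is equivalent to scanning the facts in random order and deleting each one that is still in a conflict. A fact with $d$ neighbors then survives exactly when it comes after all of them. This has probability $1/(d+1)$, as in the usual proof of the Caro–Wei bound.

Appendix A derives Theorem 4.1 from a statement about graphs.

**Theorem 4.3.** *Computing $h(G)$ is #P-hard in each of the following cases.*

1. *$G$ is complete multipartite. This holds separately for each of three markings: one vertex, one part, or all vertices.*
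2. *$G$ is the line graph of a tree, and one pendant edge of the tree is marked.*
3. *$G$ is the line graph of a tree, and all vertices are marked.*

All three items reduce from a common problem, introduced next. We explain the reductions in Sections 5–7 and prove them in Appendices B–D.

## 5 Sums over Chains

For $y\in\mathbb Q^k$ and $S\subseteq[k]$, let

$$\lambda_y(S)=\sum_{i\in S}y_i+\binom{|S|}{2}.$$

A *chain* is a sequence $\emptyset=S_0\subset S_1\subset\dots\subset S_m=[k]$ in which each step adds one or two elements. Its weight is $\prod_{j=1}^m1/\lambda_y(S_j)$. Let $W_1(y)$ be the total weight of all chains. Let $W_0(y)$ be the total weight of those in which every step adds one element.

> **PROBLEM:** $\mathsf{Chains}_\theta$, for $\theta\in\{0,1\}$
> **INPUT:** A positive multiple $k$ of 4 and a vector $d\in(k^2\mathbb Z)^k$, in unary.
> **OUTPUT:** The rational function $t\mapsto W_\theta(d+t\mathbf 1)$.

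**Proposition 5.1.** *Both $\mathsf{Chains}_0$ and $\mathsf{Chains}_1$ are #P-hard.*

We arrange that $\lambda_y$ can vanish only on sets of even size. A chain with the largest possible number of poles must then add pairs whose values sum to prescribed targets. These pairings encode the perfect matchings of a bipartite graph.

## 6 Non-Key Dependencies

We now turn to item (1) of Theorem 4.3. For $x\in\mathbb N^k$, let

$$|x|=\sum_i x_i,\qquad e(x)=\sum_{i<j}x_ix_j,\qquad \Phi_\beta(x)=\beta|x|+e(x).$$

A *path to $n\in\mathbb N^k$* starts at $0$ and ends at $n$. Each step adds 1 to one coordinate, or to two distinct coordinates. Its weight is the product of $1/\Phi_\beta(x)$ over its nonzero points. Let $g_\beta(n)$ be the total weight of all paths to $n$. Let $s_\beta(n)$ be the total weight of those that change one coordinate at a time.

Both are rational functions of $\beta$, and inputs $n$ have positive entries written in unary. The reduction has three steps.

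**Step 1: Freezing Two Parts.** To the parts of sizes $n_1,\dots,n_k$ we add two large parts, of sizes $K$ and $L$. Their union has rate $p=(K+1)(L+1)-1$. If $p$ is prime and divides no other rate, then $p\,h(G)$ modulo $p$ sees only the runs that delete the small parts before touching the large ones. This is useful because the rest of the run contributes a nonzero factor.

**Lemma 6.1.** *Let $H$ be complete bipartite with sides of sizes $K,L\ge1$, where $p=(K+1)(L+1)-1$ is prime. Mark one vertex of the first side, the whole first side, or all vertices. Then $p\,h(H)$ is $p$-integral and nonzero modulo $p$.*

**Lemma 6.2.** *For each marking in Theorem 4.3(1), computing $g_\beta(n)$ reduces to computing $h$ on complete multipartite graphs.*

**Step 2: Removing Pair Steps.** We want to take residues at a negative value of $\beta$. There, paths of different lengths have different signs and may cancel. Scaling by a prime eliminates all paths except those of maximum length.

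**Lemma 6.3.** *Computing $s_\beta(n)$ reduces to computing $g_\beta(n)$.*

**Step 3: Isolating a Cube.** Finally, we choose $c$ and $\beta$ so that $c$ is the only nonzero point below $c+\mathbf 1$ at which $\Phi_\beta$ vanishes. The ratio $s_\beta(c+\mathbf 1)/s_\beta(c)$ then tends to a sum over paths from $c$ to $c+\mathbf 1$. That sum is a value of $W_0$.

**Lemma 6.4.** *$\mathsf{Chains}_0$ reduces to computing $s_\beta(n)$.*

Proposition 5.1 and Lemmas 6.2–6.4 give item (1).

## 7 Multiple Keys

The remaining items of Theorem 4.3 follow from Proposition 5.1 and two further reductions.

**Item (2).** We use a clique with a path attached to each vertex. One path ends in the marked vertex, and its length is chosen to make the total rate prime. The lengths of the other paths encode $y$.

**Lemma 7.1.** *$\mathsf{Chains}_0$ reduces to computing $h$ in the setting of Theorem 4.3(2).*

**Item (3).** This case arises for queries such as $\exists x\exists y\,R(x,y)$. Now every attached subgraph contains marked vertices, and its effect has no convenient formula. We show that, modulo $p$, an attached subgraph acts only through its rate and a vector in $\mathbb F_p^3$. For each rate that we need, these vectors span the whole space. This lets us avoid all unwanted cancellations.

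**Lemma 7.2.** *$\mathsf{Chains}_1$ reduces to computing $h$ in the setting of Theorem 4.3(3).*

## 8 Future Work

Theorem 4.1 and Corollary 4.2 identify the sets of FDs on a relation that admit any tractable self-join-free CQ over it. They do not cover queries with self-joins, and they do not classify queries with several atoms under primary keys. Our bounds concern exact and exponentially precise computation. In particular, they do not rule out an FPRAS for a single non-key FD.

## A Proofs of Section 4

### A.1 Proof of Theorem 4.1 from Theorem 4.3

Let $\alpha$ be the $R$-atom of $Q$. Replace every variable of $Q$ by its own fresh constant. Let $\hat\alpha$ and $\bar c$ be the images of $\alpha$ and of the answer variables. Let $J$ be the set of attributes at which $\alpha$ has a constant, an answer variable, or a variable that occurs more than once in $Q$.

Suppose we are given a graph $G$, a vertex $f$, and a partition $\mathcal P_A$ of the vertices for each attribute $A$. We associate an $R$-fact with each vertex $v$. Its value at $A$ is $\hat\alpha[A]$ if $v$ lies in the class of $f$ in $\mathcal P_A$. Otherwise it is a fresh constant specific to $A$ and to the class of $v$. Let $D$ consist of these facts and the images of the other atoms of $Q$.

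Each other relation has at most one fact, so its facts are never deleted. Mark $v$ if it lies in the class of $f$ for all $A\in J$. The fact of $v$ witnesses the answer $\bar c$ exactly when $v$ is marked. For a variable repeated within $\alpha$, this uses that a fresh constant of a class occurs in one attribute only.

Therefore, if the facts of the vertices are distinct and have conflict graph $G$, the probability of $\bar c$ is $1-h(G)$. It remains to choose the partitions.

**Case 1: some non-closed set $X$ is not a superkey.** Let $G$ be complete multipartite. Partition the vertices into one class for $A\in X$, into the parts for $A\in X^+\setminus X$, and into singletons for $A\notin X^+$.

Two vertices of the same part agree exactly on the closed set $X^+\ne\mathrm{att}(R)$. Two vertices of different parts agree exactly on $X$. So the facts are distinct and their conflict graph is $G$. Depending only on $J$, the marked set is $\{f\}$, the part of $f$, or everything. Theorem 4.3(1) applies.

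**Case 2: every non-closed set is a superkey.** If there were a unique minimal superkey $X$, then $\Sigma_R$ would be equivalent to $X\to\mathrm{att}(R)$. So there are two minimal superkeys $X_1\ne X_2$. Neither is $\mathrm{att}(R)$, so neither is closed. Their intersection is not a superkey, so it is closed.

Let $G$ be the line graph of a tree, and properly color the nodes of the tree *left* and *right*. Partition its edges as follows:

- into one class for $A\in X_1\cap X_2$;
- by left endpoint for $A\in X_1\setminus X_2$;
- by right endpoint for $A\in X_2\setminus X_1$;
- into singletons for all other attributes.

Two edges agree exactly on $X_1$ or $X_2$ if they meet, and on $X_1\cap X_2$ otherwise. So the facts are distinct and their conflict graph is $G$.

If $J\subseteq X_1\cap X_2$, everything is marked and Theorem 4.3(3) applies. Otherwise, let $f$ be a pendant edge. Color its leaf left if $J$ meets $X_1\setminus X_2$, and right if not. Then only $f$ is marked, and Theorem 4.3(2) applies. ∎

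### A.2 Proof of Corollary 4.2

Only the upper bound remains. Under a single key, the conflict graph on the $R$-facts is a disjoint union of cliques. Mark the facts that witness $\bar c$. By (1), the probability $\epsilon_n$ that a clique of size $n$ has no survivor satisfies $\epsilon_0=1$, $\epsilon_1=0$ and

$$(n+1)\epsilon_n=2\epsilon_{n-1}+(n-1)\epsilon_{n-2}\qquad(n\ge2).$$

A clique has at most one survivor. By symmetry, a clique with $n$ vertices, $m$ of them marked, has $h=1-m(1-\epsilon_n)/n$. Multiply these values over the cliques and subtract the product from 1. ∎

## B Proof of Proposition 5.1

We reduce from counting perfect matchings in a bipartite graph, which is #P-hard [12]. Index its rows and columns by $\{0,\dots,n-1\}$. We may assume that no vertex is isolated and, after adding a disjoint edge if necessary, that $n$ is even. Put $r=n^2$ and $k=2r$.

**Step 1: A Numerical Matching Problem.** Give the cell $(u,v)$ the index $s=1+u+nv\in[r]$ and the target $4s-3=4u+4nv+1$. Create $r$ left items and $r$ right items:

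- for each row $u$, one *active* left item of value $4u+1$, and $\deg(u)-1$ left items of value $4u$;
- for each column $v$, one *active* right item of value $4nv$, and $\deg(v)-1$ right items of value $4nv+1$;
- for each non-edge of index $s$, a left item of value $4s-3+8rs$ and a right item of value $-8rs$.

A *solution* assigns to every index $s$ a left and a right item whose values sum to $4s-3$, using each item once.

Apart from the offsets $\pm8rs$, all values lie in $[0,4r)$. Hence the offsets must cancel, and the two items of a non-edge go to its own index. An edge $(u,v)$ must receive an item of row $u$ and an item of column $v$, which are either both active or both inactive. The edges that receive active items form a perfect matching. Each perfect matching arises from exactly $\prod_w(\deg(w)-1)!$ solutions, where $w$ ranges over all rows and columns. So it suffices to count solutions.

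**Step 2: The Pole of Highest Order.** Number the items by $[k]$. Let $a_i$ be the value of item $i$, and let $\sigma_i$ be $1$ for left items and $-1$ for right items. Put

$$y_i=\sigma_iZ-a_iT+t.$$

The oracle gives $W_\theta(y)$ as a function of $t$ whenever $Z$ and $T$ are multiples of $k^2$. By interpolation we obtain it as a function of $(Z,T,t)$. Set $T=1$.

Call $S$ *tight* if $\sum_{i\in S}\sigma_i=0$ and $\sum_{i\in S}a_i=\binom{|S|}2$. A tight set has even size and satisfies $\lambda_y(S)=|S|t$. For any other set, $\lambda_y(S)$ is a nonzero polynomial in $Z$ at $t=0$.

Thus $W_\theta(y)$ has a pole of order at most $r$ at $t=0$. Its coefficient of $t^{-r}$ comes from the chains that contain a tight set of every even size. Two such sets, of sizes $2s-2$ and $2s$, differ by a left item $i$ and a right item $j$ with

$$a_i+a_j=\binom{2s}{2}-\binom{2s-2}{2}=4s-3.$$

So the sequences of tight sets correspond exactly to the solutions.

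Between these two sets, a chain adds $i$ first, adds $j$ first, or, if $\theta=1$, adds both at once. At $t=0$ the two possible intermediate denominators are

$$x=Z-a_i+2s-2,\qquad x'=-Z-a_j+2s-2,$$

and $x+x'=-1$. The alternatives together contribute

$$\theta+\frac1x+\frac1{x'}=\theta-\frac1{xx'}=\theta+Z^{-2}(1+o(1))\qquad(Z\to\infty).$$

Multiply the coefficient of $t^{-r}$ by $2^rr!$, and also by $Z^{2r}$ if $\theta=0$. The result is a known rational function of $Z$, and its limit at infinity is the number of solutions. ∎

## C Proofs of Section 6

### C.1 Proof of Lemma 6.1

Add a permanent dummy vertex to each side. At each step, choose a uniformly random vertex from each side, and delete the chosen vertices that are not dummies. Apart from idle steps, this is the process on $H$. The two sides now evolve independently: a side with $j$ real vertices loses one with probability $j/(j+1)$.

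Let $K(t)$ be the size of the first side after $t$ steps. Let $\sigma$ and $\tau$ be the times at which the first and second sides become empty. The time until the first side has fewer than $r$ vertices is a sum of independent geometric variables. Partial fractions give, for $1\le r\le K$ and $t\ge0$,

$$\Pr[K(t)\ge r]=\sum_{i=r}^K(i+1)^{-t}\prod_{\substack{r\le j\le K\\ j\ne i}}\frac{j(i+1)}{j-i}.$$

All coefficients are $p$-integral, and the one for $i=K$ equals $\binom{K-1}{r-1}(-K-1)^{K-r}$.

The first side has $K(\tau)$ survivors, and there is no survivor at all exactly when $\sigma=\tau$. Each event in the following table therefore has probability $\sum_{t\ge1}u(t)\Pr[\tau=t]$. Here $u(t)=\sum_{i=1}^Ku_i(i+1)^{-t}$, with $p$-integral $u_i$.

| Event | $u(t)$ | $u_K$ |
|---|---|---|
| a given vertex of the first side survives | $\mathbb E[K(t)]/K$ | $(-K)^{K-1}/K$ |
| some vertex of the first side survives | $\Pr[K(t)\ge1]$ | $(-K-1)^{K-1}$ |
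| no vertex survives | $\Pr[\sigma=t]$ | $K(-K-1)^{K-1}$ |

The first value of $u_K$ follows by summing over $r$ with the binomial theorem. Likewise, $\Pr[\tau=t]=\sum_{j=1}^Lv_j(j+1)^{-t}$ with $v_L=L(-L-1)^{L-1}$. Summing the geometric series, the probability of the event is

$$\sum_{i,j}\frac{u_iv_j}{(i+1)(j+1)-1}.$$

Only the term $(i,j)=(K,L)$ has a denominator divisible by $p$. Hence $p\,h(H)\equiv\pm u_Kv_L\not\equiv0\pmod p$. ∎

### C.2 Proof of Lemma 6.2

Let $N=|n|$ and $Y=(N+c_0)^7$, where $c_0$ is a sufficiently large absolute constant. Consider the integer pairs $(a,b)$ such that

$$Y<a\le2Y,\qquad Y^4<ab-1\le2Y^4,\qquad p=ab-1\text{ is prime}.$$

They satisfy $Y^3/2<b\le2Y^3$. Call such a pair *good* if

$$jb\not\equiv\delta\pmod{a+j}\qquad\text{for all }1\le j\le N\text{ and }1\le\delta\le2N^2.$$

The good pairs can be listed in polynomial time.

**A good pair gives a residue of $g$.** Let $G$ have parts of sizes $K=a-1$, $L=b-1$ and $n_1,\dots,n_k$. Let $H$ be the union of the first two parts. Mark one vertex of the first part, the first part, or everything, as the oracle requires. We claim that $H$ is the only nonempty set whose rate is divisible by $p$.

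The total rate is below $2p$, so such a set has rate exactly $p$. Suppose that it has $K'$ and $L'$ vertices in the first two parts, and $m$ other vertices that span $e$ edges. Put $u=K'+m+1$ and $v=L'+m+1$. Having rate $p$ means that

$$uv=ab+\delta,\qquad\text{where }\delta=m^2+m-e.$$

If $m=0$, the set is $H$. Otherwise $1\le\delta\le2N^2<a$. Since $v\le b+N$ and $b>aN$, we have $u\ge a$. So $u=a+j$ with $0\le j\le N$, and $jb\equiv\delta\pmod{a+j}$. This is impossible for $j=0$ because $0<\delta<a$, and for $j\ge1$ because the pair is good. The claim follows.

Now unroll (1). Sequences that avoid $H$ have $p$-integral weight. Before reaching $H$, the other sequences visit sets made of $H$ and $x_i$ vertices of the $i$-th small part. Such a set has no isolated vertex and has rate $p+\Phi_{a+b-1}(x)$. Each path to $n$, read backwards, corresponds to $\prod_in_i!$ ways of reaching $H$. Therefore

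$$p\,h(G)\equiv\Big(\prod_in_i!\Big)\,g_{a+b-1}(n)\cdot p\,h(H)\pmod p.$$

By Lemma 6.1, two oracle calls determine $g_{a+b-1}(n)$ modulo $p$.

**There are enough good pairs.** Let $\pi(x;a,r)$ count the primes up to $x$ that are congruent to $r$ modulo $a$. The Bombieri–Vinogradov theorem [8] implies

$$\sum_{a\le x^{1/3}}\ \max_{\gcd(r,a)=1}\left|\pi(x;a,r)-\frac{\mathrm{li}(x)}{\varphi(a)}\right|=O\!\left(\frac{x}{\log^2x}\right).$$

Apply this with $r=-1$ at $x=Y^4$ and $x=2Y^4$. Since $\sum_{Y<a\le2Y}1/\varphi(a)\ge1/2$, there are $\Omega(Y^4/\log Y)$ pairs.

For fixed $a,j,\delta$, the forbidden congruence holds for at most $N$ residue classes of $b$, and so for $O(NY^2)$ values of $b$. Thus only $O(N^4Y^3)$ pairs are not good, and $\Omega(Y^4/\log Y)$ good pairs remain.

The sum $a+b$ takes at most $3Y^3$ values, each for at most $Y$ pairs. Hence at least $\sqrt Y$ values are each attained by at least $\sqrt Y$ good pairs. Pairs with the same sum give distinct primes, because $a<b$.

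Finally, let $\Delta(\beta)=\prod_{m=1}^N\prod_{e=0}^{N^2}(m\beta+e)$. Then $\Delta(\beta)g_\beta(n)$ is an integer polynomial of degree at most $2N^3<\sqrt Y$. Its values at our points $\beta=a+b-1$ are positive and at most $Y^{O(N^3)}$. This is less than the product of $\sqrt Y$ of our primes. Chinese remaindering gives these values, and interpolation gives the polynomial. ∎

### C.3 Proof of Lemma 6.3

Let $N=|n|$. It suffices to compute $s_{\gamma_0}(n)$ modulo $q$, for a given integer $\gamma_0\ge1$ and a given prime $q>\gamma_0N+N^2$.

For a polynomial in $\mathbb Q[\gamma]$, let $v$ be the least $q$-adic valuation of a coefficient. This extends to a valuation on $\mathbb Q(\gamma)$. Functions with $v\ge0$ can be reduced modulo $q$ to elements of $\mathbb F_q(\gamma)$.

Consider $g_{q\gamma}(qn)$. At a point $x$ with $0<|x|\le qN<q^2$, the form $\Phi_{q\gamma}(x)=q\gamma|x|+e(x)$ has valuation at most 2 if $q$ divides $|x|$, and at most 1 otherwise. So the denominators along a path have total valuation at most $(q+1)N$. Equality requires that the path visit every level $|x|=1,\dots,qN$, and that $q$ divide $e(x)$ at every point.

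Let $\mathbf e_i$ be the $i$-th unit vector. From a point $qx+j\mathbf e_i$ with $0<j<q$, a step in a direction other than $i$ changes $e(\cdot)$ by $j$ modulo $q$. So a path that attains equality consists of blocks of $q$ steps in one direction. Such paths correspond to the paths counted by $s(n)$. Along a block,

$$\Phi_{q\gamma}(qx+j\mathbf e_i)=q^2\Phi_\gamma(x)+qj\,(\gamma+|x|-x_i)\qquad(1\le j\le q),$$

and for $j=q$ this equals $q^2\Phi_\gamma(x+\mathbf e_i)$. Thus every block path does attain equality. By Wilson's theorem, $q^{(q+1)N}g_{q\gamma}(qn)$ reduces modulo $q$ to

$$\sum_{\text{paths}}\ \prod_{\text{steps }x\to x+\mathbf e_i}\frac{-1}{(\gamma+|x|-x_i)^{q-1}\,\Phi_\gamma(x+\mathbf e_i)},$$

where the sum is over the paths to $n$ that change one coordinate at a time.

We compute this element of $\mathbb F_q(\gamma)$ from the oracle's answer, cancel common factors, and evaluate it at $\gamma_0$. There, the numbers $\gamma_0+|x|-x_i$ and $\Phi_{\gamma_0}(x+\mathbf e_i)$ all lie in $[1,q-1]$. By Fermat's little theorem, the value is $(-1)^Ns_{\gamma_0}(n)$ modulo $q$. ∎

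### C.4 Proof of Lemma 6.4

Let $(k,d)$ be an input to $\mathsf{Chains}_0$. For a large integer $\ell$, put

$$c=\ell\mathbf 1-d,\qquad m=|c|,\qquad\beta^*=-e(c)/m.$$

For $x\ne0$, write $\mathrm{var}(x)=\sum_i(x_i-|x|/k)^2$. Then

$$\frac{e(x)}{|x|}=\frac{k-1}{2k}\,|x|-\frac{\mathrm{var}(x)}{2|x|}.\tag{2}$$

If $x\le c+\mathbf 1$ and $|x|\ge m$, then all entries of $x-c$ lie in $[-k,1]$. So once $\ell$ exceeds a polynomial in the input size, $c$ is positive and $\mathrm{var}(x)/(2|x|)<1/4$ for all such $x$. Since $(k-1)/2k\ge1/4$, equation (2) gives, for $0\ne x\le c+\mathbf 1$,

$$\Phi_{\beta^*}(x)<0\ \text{ if }|x|<m,\qquad\Phi_{\beta^*}(x)>0\ \text{ if }|x|>m.$$

Now let $|x|=m$ and $r=x-c$. Then $\Phi_{\beta^*}(x)=0$ is equivalent to $\sum_ir_i^2=2\sum_id_ir_i$. As $r_i\le1$ and $\sum_ir_i=0$, we have $\sum_ir_i^2\le(k-1)+(k-1)^2<k^2$. Every $d_i$ is divisible by $k^2$, so the equation forces $r=0$. Thus $c$ is the only point with $0\ne x\le c+\mathbf 1$ at which $\Phi_{\beta^*}$ vanishes.

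Each path counted by $s_\beta(c)$ has one denominator that vanishes at $\beta^*$, and exactly $m-1$ that are negative there. All residues have the same sign, so $s_\beta(c)$ has a simple pole at $\beta^*$. In $s_\beta(c+\mathbf 1)$, only the paths through $c$ have a pole. For $S\subseteq[k]$,

$$\Phi_{\beta^*}(c+\mathbf 1_S)=\sum_{i\in S}(\beta^*+m-c_i)+\binom{|S|}2.$$

Consequently,

$$\lim_{\beta\to\beta^*}\frac{s_\beta(c+\mathbf 1)}{s_\beta(c)}=W_0(d+t\mathbf 1),\qquad\text{where }t=\beta^*+m-\ell.$$

By (2), increasing $\ell$ by one increases $t$ by at least $(k-1)/2-1/4>0$. We therefore obtain as many distinct values of $t$ as interpolation requires. ∎

## D Proofs of Section 7

### D.1 Proof of Lemma 7.1

Let $(k,d)$ be the input. Take an odd integer $t$ so small that $y=d+t\mathbf 1$ has the form $y_i=-(2\ell_i+k+1)$ with integers $\ell_i\ge0$. It suffices to compute $W_0(y)$ modulo any given large prime $p$.

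Let $G$ be a clique on $\{0,\dots,k\}$ with a path of $\ell_i$ further vertices attached to each vertex $i$. Its rate is $\binom{k+2}2+2\sum_{i=0}^k\ell_i$. This is odd because $4\mid k$, so we can choose $\ell_0\ge1$ to make it equal to $p$. Mark the far end $f$ of the path at $0$. The graph $G$ is the line graph of a subdivided star, in which $f$ is a pendant edge.

For nonempty $S\subseteq V$, let

$$\nu(S)=\sum_{X\supseteq S}\frac{\Pr[\text{the process visits }X]}{\rho(X)}.$$

Exactly one step is the first to remove a vertex of $S$. It is either a deletion inside $S$, or an edge from $S$ to a remaining vertex outside $S$. Writing $\deg_S(v)$ for the number of neighbors of $v$ in $S$, we get

$$1=\rho(S)\nu(S)+\sum_{v\notin S}\deg_S(v)\,\nu(S\cup\{v\}).\tag{3}$$

This is a form of the rate equations of random sequential adsorption [9]. If $f'$ is the neighbor of $f$, then $f$ survives with probability $\nu(\{f\})-\nu(\{f,f'\})$. By (3), this equals $2\nu(\{f\})-1$.

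For $U\subsetneq V$, let $\bar\rho(U)=p-\rho(V\setminus U)$, the number of vertices and edges that meet $U$. Define $\mu(\emptyset)=1$ and, for $U\neq\emptyset$,

$$\bar\rho(U)\mu(U)=\sum_{v\in U}\deg_{V\setminus U}(v)\,\mu(U\setminus\{v\}).$$

Multiplying (3) by $p$ and inducting on $|U|$ gives $p\,\nu(V\setminus U)\equiv\mu(U)\pmod p$. Moreover, $\bar\rho$ is additive over the components of $G[U]$. So by induction $\mu$ is multiplicative over them.

The $\ell_i$ vertices of the path attached to $i$ have $\mu=1/(2^{\ell_i}\ell_i!)$. For $S\subseteq[k]$, let $U_S$ consist of $S$ and its attached paths. Then

$$\bar\rho(U_S)=\sum_{i\in S}(2\ell_i+k+1)-\binom{|S|}2=-\lambda_y(S).$$

Only the vertices of $S$ have neighbors outside $U_S$, and each has $k+1-|S|$ of them. Hence

$$\mu(U_S)=\frac{k+1-|S|}{-\lambda_y(S)}\sum_{i\in S}\frac{\mu(U_{S\setminus\{i\}})}{2^{\ell_i}\ell_i!}.$$

Starting from $V\setminus\{f\}$, the recursion for $\mu$ makes $\ell_0$ forced steps and reaches $U_{[k]}$. As $k$ is even, we conclude that

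$$p\,h(G)\equiv\frac{-2\,k!}{\prod_{j=1}^{\ell_0}(p-2j+1)\,\prod_{i=1}^k2^{\ell_i}\ell_i!}\;W_0(y)\pmod p.$$

The factor in front of $W_0(y)$ is a known unit modulo $p$. ∎

### D.2 Proof of Lemma 7.2

Throughout this proof all vertices are marked.

#### Step 1: Contracting Attached Subgraphs

An *arm* is a connected graph $H$ with a root $r$. Its *weight* $w$ is its rate. Consider the vector space whose basis consists of the connected vertex sets $X$ of $H$ that contain $r$.

For any vertex set $Y\ni r$, let $Y^\circ$ be the component of $r$, and put $[Y]=h(Y\setminus Y^\circ)\,Y^\circ$. Define a linear operator by

$$\mathcal LX=\rho(X)X-\sum_F[X\setminus F],$$

where $F$ ranges over the deletions in $X$ that do not contain $r$. This operator is triangular, and $w$ is a simple eigenvalue. Let $\xi$ be the eigenvector for $w$ in which $H$ has coefficient 1. Define three linear forms by

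$$A(X)=h(X\setminus\{r\}),\qquad B(X)=A(X)+\sum_{v\in X,\ v\sim r}h(X\setminus\{r,v\}),$$

and $C(X)=1$ if $X=\{r\}$, $C(X)=0$ otherwise. The *signature* of the arm is $(A,B,C)$, evaluated at $\xi$. If $w\le p$, then $\xi$ and the signature are $p$-integral, since computing them involves division only by integers in $[1,w-1]$.

Now take a *core* graph with vertex set $V_0$. Form $G$ by identifying each $v\in V_0$ with the root of its own arm, of weight $w_v$ and signature $(A_v,B_v,C_v)$. For $U\subseteq V_0$, put $\Psi(U)=\sum_{v\in U}w_v+e(U)$. Extend the map $(X_v)_{v\in U}\mapsto h(\bigcup_vX_v)$ multilinearly, and let $\tilde h(U)$ be its value at $(\xi_v)_{v\in U}$.

**Lemma D.1.** *We have $\tilde h(\emptyset)=1$ and*

$$\Psi(U)\tilde h(U)=\sum_{v\in U}B_v^U\,\tilde h(U\setminus\{v\})+\sum_{uv\text{ edge in }U}A_uA_v\,\tilde h(U\setminus\{u,v\}),\tag{4}$$

*where $B_v^U=B_v-C_v$ if $v$ is isolated in $U$, and $B_v^U=B_v$ otherwise. If $p$ is prime, all $w_v\le p$, and $\Psi(V_0)=np$ with $n<p$, then $p^nh(G)\equiv p^n\tilde h(V_0)\pmod p$.*

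*Proof.* Apply (1) to $\bigcup_{v\in U}X_v$, and use that $h$ is multiplicative. Move the deletions that contain no root to the left-hand side, where they form the operators $\mathcal L$ of the arms.

Deleting a root $v$, alone or with a neighbor in its arm, contributes the factor $B(X_v)$. We must subtract $C(X_v)$ when $v$ is isolated in $U$, since (1) excludes isolated vertices. Deleting a core edge $uv$ contributes $A(X_u)A(X_v)$. Substituting the eigenvectors gives (4).

The difference $\tilde h(V_0)-h(G)$ is a $p$-integral combination of values $h(X)$ on proper subsets $X$ of the vertices of $G$. These have rate below $np<p^2$. A deletion sequence from $X$ therefore meets at most $n-1$ multiples of $p$, none divisible by $p^2$. So $p^{n-1}h(X)$ is $p$-integral. ∎

#### Step 2: Signatures Span the Space

Let $o$ be the arm with one vertex. We build larger arms with two operations. The operation $\mathsf P$ adds a new root $u$ adjacent to the old root. The operation $\mathsf T$ adds a new root $u$ and a vertex $x$, which form a triangle with the old root.

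**Lemma D.2.** *For every sufficiently large prime $p$ and every $w$ with $15\le w\le p$, there are three arms of weight $w$, built from $o$ by $\mathsf P$ and $\mathsf T$, whose signatures are linearly independent modulo $p$. These arms and their signatures can be computed in time polynomial in $p$.*

*Proof.* Consider an arm with weight $w$, eigenvector $\xi$ and signature $(A,B,C)$. Put $\eta=(B-C)/w$. By (4) for a single core vertex, $\eta=h(\xi)$. Write $u\xi$ and $ux\xi$ for the vectors obtained by adding the new vertices to every set in $\xi$. The operator $\mathcal L'$ of the new arm satisfies

$$\mathcal L'\{u\}=\{u\},\qquad\mathcal L'(u\xi)=(w+2)\,u\xi-B\{u\},$$

and, in the case of $\mathsf T$, also

$$\mathcal L'\{u,x\}=3\{u,x\}-\{u\},\qquad\mathcal L'(ux\xi)=(w+5)\,ux\xi-u\xi-B\{u,x\}-A\{u\}.$$

For $\mathsf P$, the new weight is $w+2$ and the eigenvector is $u\xi+C'\{u\}$. The new signature is given by

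$$C'=-\frac B{w+1},\qquad A'=C'+\eta,\qquad B'=A'+A.$$

This linear map has determinant $\pm1/(w(w+1))$.

For $\mathsf T$, the new weight is $w+5$ and the eigenvector is $ux\xi-\frac13u\xi-\frac B{w+2}\{u,x\}+C'\{u\}$. Equation (4) for two core vertices gives $h(x\xi)=(A+\eta)/(w+2)$. The new signature is thus

$$C'=\frac{-A+\frac B3+\frac B{w+2}}{w+4},\qquad A'=C'+\frac{A+\eta}{w+2}-\frac\eta3,\qquad B'=A'+\eta-\frac A3-\frac B{w+2}.$$

Each row after the first in the next table follows from an earlier row by one of these two rules.

| Arm | Weight | Signature |
|---|---|---|
| $o$ | 1 | $(1,1,1)$ |
| $\mathsf Po$ | 3 | $(-1,1,-1)/2$ |
| $\mathsf{PP}o$ | 5 | $(5,-7,-3)/24$ |
| $\mathsf To$ | 6 | $(4,-6,-1)/15$ |
| $\mathsf{PT}o$ | 8 | $(1,169,36)/630$ |
| $\mathsf{TP}o$ | 8 | $(-22,230,69)/630$ |
| $\mathsf{PPT}o$ | 10 | $-(155,83,1352)/45360$ |
| $\mathsf{PTP}o$ | 10 | $-(391,1975,1840)/45360$ |
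| $\mathsf{TPP}o$ | 10 | $-(8,206,125)/3240$ |

The last three integer vectors have determinant congruent to 2 modulo 5. So the three signatures of weight 10 are independent over $\mathbb Q$. At $w=10$, the rule for $\mathsf T$ reads

$$36(A'-C')=3A-9\eta,\qquad36(B'-A')=-12A-3B+36\eta,\qquad504\,C'=-36A+15B.$$

The right-hand sides have determinant $972$ in $(A,B,\eta)$. Hence we also obtain three independent signatures of weight 15.

Both triples remain independent modulo all large primes. The map $\mathsf P$ is invertible modulo $p$ as long as the new weight is at most $p$. Applying it repeatedly reaches all required weights of both parities. ∎

#### Step 3: The Reduction

Let $(k,d)$ be the input. Take an integer $t$ so small that $y=d+t\mathbf 1$ has the form $y_i=-(b_i+k+1)$ with all $b_i\ge1$. It suffices to compute $W_1(y)$ modulo any given prime $p$ above a polynomial bound. Put

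$$n=1+\sum_ib_i,\qquad m=\sum_i(b_i+1)+\binom{k+1}2.$$

The core consists of a clique on $\{0,\dots,k\}$ and, for each $i\in[k]$, a clique $F_i=\{z_{i,0},\dots,z_{i,b_i-1}\}$ whose vertices are all adjacent to $i$. Let $F=\bigcup_iF_i$. Using Lemma D.2, attach arms as follows:

- to each $i\in[k]$, the trivial arm $o$;
- to each $z_{i,j}$, an arm of weight $p-j$, with $B-C\not\equiv0$ if $j=0$ and with $B\not\equiv0$ if $j>0$;
- to the vertex $0$, one of three arms of weight $p-m$ with independent signatures.

Each of the three resulting graphs $G$ is connected, its blocks are cliques, and every vertex lies in at most two blocks. It is therefore the line graph of a tree. The weights give

$$\Psi(F_i)=b_ip,\qquad\Psi(F)=(n-1)p,\qquad\Psi(V_0)=np.$$

Unroll (4). Along each sequence, $\Psi$ strictly decreases and stays below $p^2$. So a sequence contributes to $p^n\tilde h(V_0)$ modulo $p$ only if it visits all the values $np,(n-1)p,\dots,p$.

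Removing $z_{i,j}$ from $V_0$ lowers $\Psi$ by $p-j+b_i>p$. Hence a set of value $(n-1)p$ contains $F$, and so equals $F$. By Lemma D.1,

$$p^nh(G)\equiv\frac\Lambda n\cdot p^{n-1}\tilde h(F)\pmod p.\tag{5}$$

Here $\Lambda$ is a sum over the sequences from $V_0$ to $F$. Each sequence contributes the product of its coefficients in (4), divided by the values of $\Psi$ at the sets strictly between $V_0$ and $F$.

We first check that the last factor of (5) is a known unit. Multiplicativity gives $\tilde h(F)=\prod_i\tilde h(F_i)$. Removing $z_{i,j}$ from $\{z_{i,0},\dots,z_{i,b-1}\}$ lowers $\Psi$ by $p-j+b-1$. This equals $p$ for $j=b-1$ and exceeds $p$ otherwise. So only the sequence that removes these vertices one by one in decreasing order contributes, and

$$p^{b_i}\tilde h(F_i)\equiv\frac{B_{z_{i,0}}-C_{z_{i,0}}}{b_i!}\prod_{j=1}^{b_i-1}B_{z_{i,j}}\not\equiv0\pmod p.$$

An oracle call therefore yields $\Lambda$ modulo $p$.

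The sum $\Lambda$ is a linear form in the signature $(A_0,B_0,C_0)$ of the arm at $0$. Its coefficients are $p$-integral, and are the same for our three choices of that arm. The three oracle calls thus determine the coefficient of $C_0$ modulo $p$.

The term $C_0$ occurs, with sign $-1$, exactly when the vertex $0$ is removed after all of $1,\dots,k$. Those vertices are removed singly or in pairs, each step with coefficient 1, so the removed sets $S$ form a chain. The corresponding denominators are

$$\Psi(V_0\setminus S)=np-\sum_{i\in S}(b_i+k+1)+\binom{|S|}2\equiv\lambda_y(S)\pmod p.$$

Hence the coefficient of $C_0$ is $-W_1(y)$ modulo $p$. Chinese remaindering over $p$, followed by interpolation in $t$, solves $\mathsf{Chains}_1$. ∎
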